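# An Exact Bias–Sample Size Criterion for Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully synthetic recursive training, each parametric model is fitted to data drawn from its predecessor. Xu, He and Cheng (2025) showed that sample sizes growing like $t^{1+s}$ prevent model collapse for nearly unbiased estimators, and that a persistent bias demands faster growth. We determine exactly which nondecreasing schedules can prevent collapse in regular models of any dimension, for estimators with mean squared error $O(1/m)$ and a prescribed order of bias on $m$ samples. The answer is a single series test. For bias $O(1/m)$, the reciprocal sample sizes must be summable. For bias $O(m^{-\rho})$ with $1/2\le\rho<1$, growth of order $(\log t)^{1/(1-\rho)}$ is necessary, and it suffices for an explicit estimator. Superlinear growth is therefore unnecessary even for asymptotically efficient estimators, while $(\log t)^2$ is a barrier for the whole class. When the test fails, every estimator in the class fails at all but a discrete set of true parameters.

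## 1 Introduction

Generative models are increasingly trained on the output of earlier models. Estimation errors then pass from one generation to the next, and the fitted distribution can lose its connection with the real one. This is known as model collapse (Shumailov et al., 2024).

Most remedies keep real data in the loop. One can accumulate all past data (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Barzilai and Shamir, 2025) or add fresh real samples (He et al., 2025). Turgeman and Tirer (2026) give a sharp criterion for Gaussian estimation when the two are combined.

Without real data, one can enlarge the synthetic sample. Suppose that generation $t$ produces $nc_t$ observations. Shumailov et al. (2023) found that superlinear growth controls the error in a Gaussian model. Xu, He and Cheng (2025, Theorems 3 and 4) extended this to root-$m$ consistent estimators with uniform exponential-type tails. They proved that $c_t=t^{1+s}$ suffices when the bias is $O(1/m)$. For a bias of order $m^{-\rho}$ with $\rho<1$ that keeps one sign, they identified the critical exponent $1/\rho$.

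Slower growth is known to suffice in two other settings. Han et al. (2025) use a filter that contracts toward the true parameter and is trained with the help of a reference parameter. Chazelle and Wang (2016) obtain logarithmic growth for finitely many hypotheses, in the spirit of relaying a message along a line network (Niesen et al., 2007). Their result for a chain of learners with a continuous parameter again uses $t^{1+s}$. None of these results answers the following question:

$$\textit{Which schedules prevent collapse when the estimator is chosen as well as possible?}$$

Our contributions are as follows.

* **An exact criterion.** For each bias budget between $1/m$ and $m^{-1/2}$, we give a necessary and sufficient condition on the schedule (Theorem 2).
* **Polylogarithmic growth suffices.** A deterministic correction of size $O(m^{-\rho})$, $1/2\le\rho<1$, lowers the sufficient schedule from $t^{1/\rho+s}$ to $(\log t)^{1/(1-\rho)}$. It uses only the current dataset. For $\rho>1/2$ it preserves asymptotic efficiency.
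* **A converse for all estimators.** The matching lower bound uses only two moments of the estimator. It holds in every dimension and needs no continuity of the estimator or sign condition on its bias.

Several ideas come from elsewhere. Attractors have been used to slow the diffusion of a stored continuous value in models of working memory (Kilpatrick et al., 2013). Our series test resembles Hajek's (1988) criterion for simulated annealing, and our sign pattern is related to well-distributed sets (Rudin, 1983). Lemma A4 belongs to the theory of Krylov and Safonov (1980); see Arroyo et al. (2021) for discrete processes. Its proof adapts sliding paraboloids (Savin, 2007; Wang, 2013). Counting harmonic functions through a mean value inequality is in the spirit of Li (1997). We prove the versions that we need.

Section 2 fixes the setting, and Section 3 explains the role of bias. Section 4 states the criterion, and Section 5 treats efficient estimation. The proofs are in the Appendix.

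**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, $|A|$ for the Lebesgue measure of a set, and $\mathrm{KL}$ for Kullback–Leibler divergence. Also, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The real sample size is $n$, and $m$ is a generic sample size.

## 2 Preliminaries

### 2.1 Recursive Training Setup

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be a measurable family of distributions, where $\Theta\subset\mathbb R^p$ is Borel with nonempty interior $\Theta^\circ$. An estimator $\mathcal M=(\mathcal M_m)_{m\ge1}$ maps datasets of size $m$ into $\Theta$, and may be randomized. A *schedule* is a sequence of integers $1=c_0\le c_1\le\cdots$. With $n_t=nc_t$, the training process is

$$\widehat\theta_0=\theta^\star,\qquad \mathcal D_t\sim\mathbb P_{\widehat\theta_t}^{\otimes n_t},\qquad \widehat\theta_{t+1}=\mathcal M_{n_t}(\mathcal D_t).$$

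Define the *retention* at $\theta^\star$ by

$$\mathrm{Ret}(\theta^\star)=\inf_{\delta>0}\ \liminf_{n\to\infty}\ \liminf_{T\to\infty}\ \mathbb P\big(\|\widehat\theta_T-\theta^\star\|<\delta\big).$$

We say that $\mathcal M$ *avoids collapse* at $\theta^\star$ if $\mathrm{Ret}(\theta^\star)=1$. This is the property studied by Xu et al., stated without assuming that the limit in $T$ exists. We say that $\mathcal M$ *strongly avoids collapse* at $\theta^\star$ if, for every $\delta>0$,

$$\lim_{n\to\infty}\mathbb P\big(\|\widehat\theta_T-\theta^\star\|\ge\delta\text{ for some }T\big)=0.$$

### 2.2 Bias Budgets

A *bias budget* is a nonincreasing sequence

$$b(m)=\lambda(m)/m,\qquad\text{with }\lambda\text{ nondecreasing and }1\le\lambda(m)\le\sqrt m.$$

An estimator belongs to the class $\mathcal E(b)$ if, for each compact $\mathcal C\subset\Theta^\circ$, there is a $K$ such that for all large $m$ and all $\theta\in\mathcal C$,

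$$\mathbb E_\theta\|\mathcal M_m-\theta\|^2\le K/m,\qquad \|\mathbb E_\theta\mathcal M_m-\theta\|\le K\,b(m).\tag{1}$$

For $b(m)=m^{-1/2}$ the first bound implies the second, so the bias is then unrestricted. The estimators in Theorem 3 of Xu et al. belong to $\mathcal E(1/m)$, and those in their Theorem 4 belong to $\mathcal E(m^{-(\rho\wedge1)})$.

**Assumption 1 (Regular model).** For each compact $\mathcal C\subset\Theta^\circ$ there is an $L$ such that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le L\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\mathcal C$.

**Assumption 2 (Pilot estimator).** There are $\widetilde{\mathcal M}\in\mathcal E(b)$ and $b_0\ge0$ with the following property. For each compact $\mathcal C\subset\Theta^\circ$ there is a $K$ such that, for all large $m$, all $\theta\in\mathcal C$ and all $u\in[0,1]$,

$$\|\mathbb E_\theta\widetilde{\mathcal M}_m-\theta\|\le b_0\,b(m)+K/m,\qquad \mathbb P_\theta\big(\|\widetilde{\mathcal M}_m-\theta\|\ge u\big)\le Ke^{-\sqrt m\,u/K}.$$

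Any estimator covered by Theorems 3 and 4 of Xu et al., with their tail exponent $\gamma\ge1$, can serve as the pilot for its class.

**Example 1 (Exponential families).** Consider a minimal exponential family with open natural parameter space, in any smoothly diffeomorphic parametrization. Both assumptions hold, with $b_0=0$ and for every budget. The pilot is the maximum likelihood estimator (MLE), replaced by a fixed point of $\Theta$ when it does not exist or has norm above $m$.

## 3 Recursive Training: Bias as a Control

Following Xu et al., we view $\widehat\theta_t$ as a random walk whose drift is the bias of the estimator. A drift that keeps one direction accumulates, whereas a drift that changes direction can confine the walk. This leads to two questions.

**Q1** Under which schedules does *every* estimator in $\mathcal E(b)$ avoid collapse throughout $\Theta^\circ$?

**Q2** Under which schedules does *some* estimator in $\mathcal E(b)$ do so?

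A heuristic suggests the answer to Q2. A walk with step variance $1/m$ crosses an interval of length $\varepsilon$ against a drift $b(m)$ at a rate of roughly $m^{-1}e^{-\varepsilon\lambda(m)}$. These rates should be summable along the schedule.

A proof must overcome two difficulties. First, the estimator knows neither $\theta^\star$ nor $\delta$. It needs barriers of both orientations in every interval, including inside other barriers. Second, a walk that leaves a neighbourhood of $\theta^\star$ may return to it. The converse must show that the walk cannot keep track of where to return.

## 4 Small Bias Can Prevent Model Collapse

### 4.1 Schedules for Every Estimator

The answer to Q1 is elementary, and we record it for comparison.

**Theorem 1.** *Let $b$ be a bias budget and $(c_t)$ a schedule.*

1. *If $\sum_tb(c_t)<\infty$, then every $\mathcal M\in\mathcal E(b)$ strongly avoids collapse at every $\theta^\star\in\Theta^\circ$.*
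2. *If $\sum_tb(c_t)=\infty$ and Assumptions 1 and 2 hold, then some $\mathcal M\in\mathcal E(b)$ fails to avoid collapse at some $\theta^\star\in\Theta^\circ$.*

At interior parameters, part 1 contains the sufficiency statements in Theorems 3 and 4 of Xu et al. It needs no exponential tails and controls the entire trajectory.

### 4.2 Schedules for the Best Estimator

For integers $k\ge0$, put $w_k=2^{-k^2}$ and $d_k(x)=\operatorname{dist}(x,2^{-k}\mathbb Z)$. For $x\in\mathbb R$, define

$$g_m(x)=(-1)^k,\quad\text{where $k$ is the largest integer with } w_k\ge m^{-1/4}\text{ and }d_k(x)\le w_k.$$

The index $k=0$ always qualifies. Applying $g_m$ to each coordinate, set

$$\mathcal M^\dagger_m=\widetilde{\mathcal M}_m+(b_0+2)\,b(m)\,g_m(\widetilde{\mathcal M}_m)\tag{2}$$

if this point lies in $\Theta$, and $\mathcal M^\dagger_m=\widetilde{\mathcal M}_m$ otherwise. This rule does not depend on $\theta^\star$, $\delta$, $n$, $t$ or the schedule.

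**Theorem 2 (Exact criterion).** *Let Assumption 1 hold. For a bias budget $b(m)=\lambda(m)/m$ and a schedule $(c_t)$, consider the condition*

$$\text{for every }\varepsilon>0\text{ there is an }n\text{ with}\qquad\sum_{t=0}^\infty\frac{\exp\{-\varepsilon\lambda(nc_t)\}}{c_t}<\infty.\tag{S}$$

1. **(Sufficiency)** *If (S) and Assumption 2 hold, then $\mathcal M^\dagger$ belongs to $\mathcal E(b)$ and strongly avoids collapse at every $\theta^\star\in\Theta^\circ$.*
2. **(Necessity)** *Suppose that (S) fails. Then for every $\mathcal M\in\mathcal E(b)$ and every $\eta>0$, the set $\{\theta^\star:\mathrm{Ret}(\theta^\star)>\eta\}$ has no accumulation point in $\Theta^\circ$. In particular, for all but countably many $\theta^\star\in\Theta^\circ$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \limsup_{T\to\infty}\ \mathbb P\big(\|\widehat\theta_T-\theta^\star\|\ge\delta\big)=1.$$

The next corollary evaluates both theorems for specific budgets.

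**Corollary 1.** *Under Assumptions 1 and 2, the following conditions are necessary and sufficient for avoiding collapse throughout $\Theta^\circ$.*

| Order of $b(m)$ | Every estimator in $\mathcal E(b)$ | Some estimator in $\mathcal E(b)$ |
|---|---|---|
| $1/m$ | $\sum_t1/c_t<\infty$ | $\sum_t1/c_t<\infty$ |
| $(\log m)/m$ | $\sum_t(1+\log c_t)/c_t<\infty$ | $\liminf_t\dfrac{\log c_t}{\log t}\ge1$ |
| $m^{-\rho}$, $\ \tfrac12\le\rho<1$ | $\sum_tc_t^{-\rho}<\infty$ | $\liminf_t\dfrac{c_t}{(\log t)^{1/(1-\rho)}}>0$ |

The first row gives the exact boundary for each estimator in $\mathcal E(1/m)$, including all unbiased ones. For example, $c_t\asymp t\log t$ fails and $c_t\asymp t(\log t)^{1+s}$ succeeds. The last row shows that the polynomial threshold $t^{1/\rho}$ describes the worst estimator in the class. The best one needs only polylogarithmic growth.

**Remark 1.** Exceptional points in the converse can occur. In the model $N(\theta,1)$ with $c_t\equiv1$, the estimator $(1-m^{-1/2})\bar x$ avoids collapse at $\theta^\star=0$, since $\mathbb E\widehat\theta_T^2\le n^{-1/2}$ there. Theorem 2 shows that such shrinkage can protect only a discrete set of parameters.

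**Remark 2.** The proof of the converse is local: to exclude accumulation at $z$, it uses (1) only on a ball around $z$. It also covers estimators that change with $t$ and $n$, provided that (1) holds uniformly.

## 5 Can Efficient Estimators Avoid Superlinear Growth?

Call $\mathcal M\in\mathcal E(m^{-1/2})$ *asymptotically unbiased* if $\sqrt m\,(\mathbb E_\theta\mathcal M_m-\theta)\to0$ uniformly on compact subsets of $\Theta^\circ$.

**Corollary 2.** *Let Assumption 1 hold, and let Assumption 2 hold with $b_0=0$. An asymptotically unbiased estimator that avoids collapse throughout $\Theta^\circ$ exists if and only if*

$$c_t/(\log t)^2\to\infty.$$

*In that case it can be chosen to avoid collapse strongly and to satisfy $\sqrt m\,\|\mathcal M_m-\widetilde{\mathcal M}_m\|\to0$ uniformly over datasets.*

In Example 1, this estimator has the same limit law as the MLE, so it is asymptotically efficient. It can run for $T$ generations on $O(nT(\log T)^{2+s})$ samples in total, compared with order $nT^{2+s}$ under the schedule $t^{1+s}$.

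Efficiency here refers to a single fit. Like the theorems of Xu et al., our guarantee across generations is a limit as $n\to\infty$. We claim no $n^{-1/2}$ rate for the whole trajectory, and the constants in the construction are not optimized.

# Appendix

We repeatedly use the following *stopped decomposition*. Suppose that, before a stopping time, the increments of a process have conditional second moments at most $v_t$. The stopped process is the sum of its initial value, its accumulated conditional mean increments (the drift), and a martingale $M$. Doob's inequality gives

$$\mathbb P\Big(\sup_t\|M_t\|\ge u\Big)\le u^{-2}\sum_tv_t.\tag{3}$$

A Markov kernel $Q$ on a Borel set $S\subset\mathbb R^p$ is *$(K,s)$-regular on* $U\subset S$ if, for all $x,y\in U$,

$$\int\|w-x\|^2Q(x,dw)\le Ks,\qquad \mathrm{KL}\big(Q(x,\cdot)\,\|\,Q(y,\cdot)\big)\le\frac{K\|x-y\|^2}{s},\tag{4}$$

$$\Big\|\int(w-x)\,Q(x,dw)\Big\|\le Ks.\tag{5}$$

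Here $K\ge1$, and we put $R=4K$ and $D=2+\sqrt{2K}$.

A *window on* $U$ is a sequence of kernels $Q_0,\dots,Q_{T-1}$ such that $Q_t$ is $(K,s_t)$-regular on $U$, with $0<s_t\le1$ and $1\le\sum_ts_t\le2$. We write $(X_t)$ for its Markov chain and $\tau_t=\sum_{u<t}s_u$.

## A.1 Proof of Examples

**Proof of Example 1.** The KL divergence is the Bregman divergence of the smooth log-partition function. This gives Assumption 1.

Let $\bar S$ be the average of the sufficient statistic and $\mu(\theta)$ its mean. The map $\mu$ is a diffeomorphism onto an open set. Uniformly for $\theta$ in a compact set, Chernoff's bound gives $\mathbb P_\theta(\|\bar S-\mu(\theta)\|\ge v)\le Ce^{-cmv^2}$ for $0\le v\le v_0$, with $v_0$ small.

On the event $\|\bar S-\mu(\theta)\|<v_0$, and for large $m$, the pilot equals

$$\mu^{-1}(\bar S)=\theta+\mu'(\theta)^{-1}(\bar S-\mu(\theta))+O(\|\bar S-\mu(\theta)\|^2).$$

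The complementary event has exponentially small probability, and the error on it is $O(m)$. The linear term has mean zero and second moment $O(1/m)$. Hence the bias and the mean squared error are both $O(1/m)$. For $u\le1$ the tail probability is at most $Ce^{-c'mu^2}$, which implies the bound in Assumption 2. ∎

## A.2 Proof of Lemmas

**Lemma A1 (Change of measure).** *If $0\le f\le1$ and $\int f\,dP'\ge a>0$, then*
$$\int f\,dP\ge\exp\{-(\mathrm{KL}(P'\|P)+\log2)/a\}.$$

**Proof.** Put $u=\int f\,dP'$ and $v=\int f\,dP$. By the data processing inequality,
$$\mathrm{KL}(P'\|P)\ge u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\ge a\log\frac1v-\log2.\qquad∎$$

**Lemma A2 (Noise in every direction).** *There is a $q_0=q_0(K)>0$ such that, if (4) holds on $\mathbb B(x,D\sqrt s)$, then for every unit vector $e$,*
$$Q\big(x,\{w:e\cdot(w-x)\ge2\sqrt s\}\big)\ge q_0.$$

**Proof.** Let $y=x+D\sqrt s\,e$. The half-space contains $\mathbb B(y,\sqrt{2Ks})$, which has $Q(y,\cdot)$-probability at least $1/2$ by Markov's inequality. Apply Lemma A1 with divergence at most $KD^2$. ∎

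**Lemma A3 (Transport).** *There is a $q=q(K)\in(0,1)$ such that, for every window on $\mathbb B(x,3R)$ and every $y\in\mathbb B(x,2R)$,*
$$\mathbb P\big(\|X_T-y\|\le R\mid X_0=x\big)\ge q.$$

**Proof.** Put $v=(y-x)/\tau_T$ and $\ell_t=x+\tau_tv$. Let $\sigma$ be the first time at which $\|X_t-\ell_t\|>R$. Define a path law $P'$ by drawing $X_{t+1}$ from $Q_t(X_t+s_tv,\cdot)$ when $t<\sigma$, and from $Q_t(X_t,\cdot)$ otherwise.

For $t<\sigma$, both $X_t$ and $X_t+s_tv$ lie in $\mathbb B(x,3R)$. By the chain rule, the divergence of $P'$ from the original path law is at most $K\sum_ts_t\|v\|^2\le4KR^2$.

The increments of $X_t-\ell_t$ are $X_{t+1}-(X_t+s_tv)$. Under $P'$, the stopped drift therefore has norm at most $2K$. By (3), the martingale stays below $2\sqrt K$ in norm with probability at least $1/2$. Since $2K+2\sqrt K\le R$, on this event $\sigma>T$ and $\|X_T-y\|\le R$. Lemma A1 completes the proof. ∎

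The next lemma says that only boundedly many disjoint future events can each be likely from some point of a given ball. The bound does not depend on the step sizes $s_t$.

**Lemma A4 (Counting).** *For $a\in(0,1)$ there are $R_a$ and $N_a$, depending only on $a,K,p$, with the following property. Take a window on $\mathbb B(0,R_a)$ and measurable functions $f^1,\dots,f^N\ge0$ on $S$ with $\sum_if^i\le1$. Put $h_T^i=f^i$ and $h^i_t=Q_th^i_{t+1}$. Then at most $N_a$ indices $i$ satisfy $\sup_{\mathbb B(0,R)}h_0^i>a$.*

**Proof.** Put $\omega=a/(16R^2)$ and $R_a=R+\omega^{-1/2}+D$. Fix an index with $\sup_{\mathbb B(0,R)}h^i_0>a$, and drop the superscript. We show that

$$\sum_{t<T}s_t\int_{\mathbb B(0,R_a)}h_t(x)\,dx\ge c\tag{6}$$

for some $c=c(a,K,p)>0$. Since $\sum_ih^i_t\le1$, the lemma then follows with $N_a=2|\mathbb B(0,R_a)|/c$.

*Step 1: Contact points.* For $(y,\alpha)\in\mathbb B(0,R)\times[a/4,a/2]$, define
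$$\phi_t(x)=\alpha+\omega\|x-y\|^2+\tau_t.$$
Call $(t,x)$, with $t<T$, a *contact* of $(y,\alpha)$ if $h_t(x)>\phi_t(x)$ and $h_{t+1}\le\phi_{t+1}$ on all of $S$.

We have $\phi_0\le3a/4$ on $\mathbb B(0,R)$, so $h_0>\phi_0$ somewhere. Also $\phi_T>1\ge h_T$ everywhere. Hence every $(y,\alpha)$ has a contact.

At a contact, $h_t(x)>a/4$ and $\|x-y\|<\omega^{-1/2}$. In particular $\mathbb B(x,D)\subset\mathbb B(0,R_a)$. Expanding the square and using (4) and (5) gives $Q_t\phi_{t+1}(x)\le\phi_t(x)+C_1s_t$, with $C_1=1+3K$. The nonnegative function $G=\phi_{t+1}-h_{t+1}$ thus satisfies

$$0\le Q_tG(x)\le\phi_t(x)-h_t(x)+C_1s_t\le C_1s_t.\tag{7}$$

*Step 2: Heights.* Suppose that $(y,\alpha)$ and $(y,\alpha')$ both have contacts at time $t$, with $\alpha<\alpha'$. A contact $(t,x')$ of the second pair is also a contact of the first. Applying (7) to the first pair at $x'$ gives
$$\alpha'-\alpha<h_t(x')-\phi_t(x')\le C_1s_t.$$

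*Step 3: Vertices.* Suppose that $(y,\alpha)$ and $(y',\alpha')$, with $y\ne y'$, have contacts $(t,x)$ and $(t,x')$ with $\|x-x'\|\le\sqrt{s_t}$. Let $G$ and $G'$ be the corresponding functions. Their difference $G-G'$ is affine with gradient $2\omega(y'-y)$. After exchanging the pairs if necessary, this affine function is nonnegative at $(x+x')/2$.

Let $e=(y'-y)/\|y'-y\|$. For every $w\in S$ with $e\cdot(w-x)\ge2\sqrt{s_t}$,
$$G(w)\ge G(w)-G'(w)\ge2\omega\|y-y'\|\sqrt{s_t}.$$
Lemma A2 and (7) now give $\|y-y'\|\le C_2\sqrt{s_t}$, where $C_2=C_1/(2q_0\omega)$.

*Step 4: Volumes.* The pairs with a contact at time $t$ are those with $U_{t+1}(y)\le\alpha<U_t(y)$, where
$$U_t(y)=\sup_{x\in S}\{h_t(x)-\omega\|x-y\|^2\}-\tau_t.$$
They form a Borel set, because each $U_t$ is lower semicontinuous.

For each $t$, partition $\mathbb R^p$ into cubes of diameter $\sqrt{s_t}$. Call a cube $\Delta$ *marked at time $t$* if it contains a contact point at that time. By Steps 2 and 3 and Fubini's theorem, the pairs with a contact in $\{t\}\times\Delta$ lie in a set of measure at most
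$$C_1s_t\,|\mathbb B(0,C_2\sqrt{s_t})|=C_3\,s_t\,|\Delta|,$$
where $C_3=C_3(a,K,p)$. Every pair has a contact, so
$$\frac a4\,|\mathbb B(0,R)|\le C_3\sum_{t<T}s_t\sum_{\Delta\text{ marked at }t}|\Delta|.$$

A marked cube lies in $\mathbb B(0,R_a)$ and contains a point where $h_t=Q_th_{t+1}>a/4$. By (4) and Lemma A1, $h_t\ge\exp\{-4(K+\log2)/a\}$ on the whole cube. This proves (6). ∎

## A.3 Proof of Theorems

**Proof of Theorem 1.** *Part 1.* We may assume that $\mathbb B(\theta^\star,\delta)\subset\Theta^\circ$. Stop the chain when its distance from $\theta^\star$ first reaches $\delta$. The stopped drift has norm at most $K\sum_tb(nc_t)$, which tends to zero by dominated convergence. Once it is below $\delta/2$, (3) bounds the probability of stopping by $4K(n\delta^2)^{-1}\sum_tc_t^{-1}$. This tends to zero, because $1/c_t\le b(c_t)$.

*Part 2.* If $\lambda$ is bounded, then $\sum_t1/c_t=\infty$ and (S) fails. The pilot then fails by part 2 of Theorem 2, whose proof does not use the present theorem.

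Suppose instead that $\lambda(m)\to\infty$. Add $(b_0+2)b(m)$ to the first coordinate of the pilot whenever the result lies in $\Theta$. This estimator is in $\mathcal E(b)$. On a ball $\mathbb B(\theta^\star,r)\subset\Theta^\circ$, it satisfies (1) with some $K\ge1$. The shift is applied with probability $1-o(1)$ uniformly on this ball, so the first coordinate has bias at least $b(m)$ for large $m$.

Put $\delta=r/(12K)$. Since $b(nc_t)\ge b(c_t)/n$, we have $\sum_tb(n_t)=\infty$. For large $n$ and any $t$, we can therefore choose $t'>t$ with $\sum_{t\le u<t'}b(n_u)\in[4\delta,5\delta]$.

Suppose that $\|\widehat\theta_t-\theta^\star\|<\delta$, and stop the chain when it leaves the ball. The martingale on $[t,t']$ has second moment at most $5K\delta/\lambda(n)$. For large $n$ it stays below $\delta$ with probability at least $1/2$. On this event the chain remains in the ball, since $2\delta+5K\delta<r$, and its first coordinate at time $t'$ is at least $\theta_1^\star+2\delta$.

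Hence $p_t=\mathbb P(\|\widehat\theta_t-\theta^\star\|\ge\delta)$ satisfies $p_{t'}\ge(1-p_t)/2$, and so $\limsup_tp_t\ge1/3$. ∎

**Proof of Theorem 2, part 1.** The correction in (2) is $O(b(m))=O(m^{-1/2})$. Hence $\mathcal M^\dagger\in\mathcal E(b)$, and it satisfies the tail bound of Assumption 2 with a larger constant. If $\lambda$ is bounded, (S) implies $\sum_tb(c_t)<\infty$, and part 1 of Theorem 1 applies. We therefore assume that $\lambda(m)\to\infty$.

*Step 1: One-step estimates.* Fix $\delta\le1/2$ with $\theta^\star+[-2\delta,2\delta]^p\subset\Theta^\circ$, and fix a coordinate $i$. For data drawn from $\theta\in\theta^\star+[-\delta,\delta]^p$, write
$$x=\theta_i,\qquad\xi=\mathcal M^\dagger_{m,i}-x,\qquad\zeta=\xi\wedge1,\qquad\lambda=\lambda(m).$$
There are $K\ge1$ and $q_0>0$ such that, for all large $m$ and all such $\theta$,

$$\mathbb E\xi\le\frac{K\lambda}m,\qquad\mathbb E\big[\zeta^2e^{\sqrt m\,\zeta_+/K}\big]\le\frac Km,\qquad\mathbb P(\xi\le-m^{-1/2})\ge q_0.\tag{8}$$

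The first bound is (1). The second follows from (1) on $\{\xi\le0\}$ and from the uniform exponential tail of $\sqrt m\,\zeta_+$. The third is Lemma A2 with $s=1/m$, where Assumption 1 and data processing supply the divergence bound in (4).

Moreover, for all large $m$,

$$g_m=-1\text{ on }[x-m^{-1/4},x+m^{-1/4}]\quad\Longrightarrow\quad\mathbb E\xi\le-\lambda/m.\tag{9}$$

Indeed, with probability $1-o(1)$ the pilot lies within $m^{-1/4}$ of $\theta$. The corrected point then lies in $\Theta$, and the correction to coordinate $i$ is $-(b_0+2)b(m)$. The bias of the pilot is at most $(b_0+o(1))b(m)$, because $\lambda\to\infty$. All these estimates are uniform in $\theta$.

*Step 2: A barrier.* Put $\epsilon=1/K$ and $A=4K/q_0$. Choose an odd $k$ so large that
$$2^{1-k}\le\delta,\qquad12\cdot2^{-k}(A+\epsilon)\le\epsilon/4.$$
Write $w=w_k$. Choose $\beta\in2^{-k}\mathbb Z$ with $\theta_i^\star+2^{-k}\le\beta\le\theta_i^\star+\delta$, so that $\theta_i^\star\le\beta-w$. Define
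$$\Gamma=[\beta-w,\beta]\cap\bigcup_{l>k}\{d_l\le3w_l\}.$$
Its measure is at most $\sum_{l>k}6\cdot2^{l-l^2}\le12\cdot2^{-k}w$.

Let $m^{-1/4}\le w/2$ and $x\in[\beta-w/2,\beta]$. At least one of the following holds:

* (a) $g_m=-1$ on $[x-m^{-1/4},x+m^{-1/4}]$;
* (b) $[x-m^{-1/2},x]\subset\Gamma$.

To see this, suppose that $d_l(x)\le2w_l$ for some $l>k$ with $w_l\ge m^{-1/4}$. Then (b) holds. If there is no such $l$, then $k$ is the largest qualifying index throughout the interval in (a), and (a) holds.

*Step 3: A Lyapunov function.* Let $W$ be the Lipschitz function on $\mathbb R$ with $W(\beta)=0$ whose derivative is, almost everywhere, $-A$ on $\Gamma$ and $\epsilon$ elsewhere. With $\epsilon'=\epsilon w/8$,

$$W(x)\le-\epsilon w/2+(A+\epsilon)|\Gamma|\le-2\epsilon'\qquad\text{for }x\le\beta-w/2.\tag{10}$$

Define
$$F_\lambda(x)=\epsilon\lambda\int_{-\infty}^xe^{\lambda W(u)}\,du,\qquad H_\lambda=F_\lambda\wedge e^{-1}.$$
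Since $W'\le\epsilon$, we have $F_\lambda(x)\ge e^{\lambda W(x)}$, with equality for $x\le\beta-w$. Consequently,

$$H_\lambda=e^{-1}\text{ on }[\beta,\infty),\qquad H_\lambda(\theta_i^\star)\le e^{-2\epsilon'\lambda}.\tag{11}$$

The function $H_\lambda(x)$ is also nonincreasing in $\lambda$. This needs checking only when $F_\lambda(x)<e^{-1}$. In that case $e^{\lambda W(u)}\le F_\lambda(u)<e^{-1}$ for every $u\le x$. Hence $\mu\mapsto\mu e^{\mu W(u)}$ decreases on $[\lambda,\infty)$, and $F_\mu(x)\le F_\lambda(x)$ for $\mu\ge\lambda$.

*Step 4: The drift inequality.* We claim that there is a $C$ such that, for large $m$ and $x<\beta$,

$$\mathbb EH_\lambda(x+\xi)\le H_\lambda(x)+Ce^{-\epsilon'\lambda}/m.\tag{12}$$

As $\beta-x\le1$, (11) gives $H_\lambda(x+\xi)=H_\lambda(x+\zeta)$. Also $\mathbb EH_\lambda(x+\zeta)\le e^{-1}\wedge\mathbb EF_\lambda(x+\zeta)$. It therefore suffices to bound the mean of
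$$F_\lambda(x+\zeta)-F_\lambda(x)=\epsilon\lambda e^{\lambda W(x)}J,\qquad J=\int_0^\zeta e^{\lambda(W(x+v)-W(x))}\,dv.$$
The integrand is at most $e^{\epsilon\lambda v}$ for $v\ge0$ and at least $e^{\epsilon\lambda v}$ for $v\le0$. For either sign of $\zeta$,

$$J\le\int_0^\zeta e^{\epsilon\lambda v}\,dv\le\zeta+\tfrac12\epsilon\lambda\,\zeta^2e^{\epsilon\lambda\zeta_+}.\tag{13}$$

By (8) and $\lambda\le\sqrt m$, the right side has mean at most $\mathbb E\xi+\lambda/(2m)$. There are three cases.

* If $x<\beta-w/2$, then (8) and (10) bound the mean increment of $F_\lambda$ by $(K+1)\lambda^2e^{-2\epsilon'\lambda}/m\le Ce^{-\epsilon'\lambda}/m$.
* If (a) holds, then $\mathbb EJ\le0$ by (9).
* If (b) holds, then on $\{\xi\le-m^{-1/2}\}$ the first inequality in (13) has slack at least
$$\int_{-m^{-1/2}}^0\big(e^{-A\lambda v}-e^{\epsilon\lambda v}\big)\,dv\ge\frac{A\lambda}{2m}.$$
Hence $\mathbb EJ\le(K+\tfrac12-\tfrac12q_0A)\lambda/m\le0$.

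This proves (12).

*Step 5: Confinement.* Reflecting the argument and using an even $k$ gives a barrier in $[\theta_i^\star-\delta,\theta_i^\star)$. The $2p$ barriers bound an open box that contains $\theta^\star$ and lies in $\theta^\star+[-\delta,\delta]^p$. Let $\sigma$ be the exit time from this box, and let $n$ be large.

Put $V_t=H_{\lambda(n_t)}(\widehat\theta_{t,i})$. By (12) and the monotonicity in $\lambda$, on $\{t<\sigma\}$ the conditional mean of $V_{t+1}$ is at most $V_t+Ce^{-\epsilon'\lambda(n_t)}/n_t$. Bounding $\mathbb EV_{T\wedge\sigma}$, using (11) and letting $T\to\infty$, we obtain
$$e^{-1}\,\mathbb P\big(\sigma<\infty,\ \widehat\theta_{\sigma,i}\ge\beta\big)\le e^{-2\epsilon'\lambda(n)}+\frac Cn\sum_t\frac{e^{-\epsilon'\lambda(nc_t)}}{c_t}.$$
The series is nonincreasing in $n$ and is eventually finite by (S). So the right side tends to zero. Summing over the $2p$ faces gives $\mathbb P(\sigma<\infty)\to0$. Since $\delta$ can be arbitrarily small, part 1 follows. ∎

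**Proof of Theorem 2, part 2.** Choose $\varepsilon>0$ such that the series in (S) diverges for every $n$. Fix $z\in\Theta^\circ$ and $\eta\in(0,1)$, and put $a=\eta^2/8$.

Take $r_0\le1$ with $\mathbb B(z,2r_0)\subset\Theta^\circ$. Choose $K\ge1$ so that, on this ball, Assumption 1 holds with constant $K$ and (1) holds with constant $K/2$. Let $R,q,R_a,N_a$ be the constants in Lemmas A3 and A4, and put
$$r=\min\{r_0,\ \varepsilon/\log(1/q)\}.$$

Suppose that $\mathbb B(z,r/2)$ contains $N\ge N_a/a$ distinct points $\theta^1,\dots,\theta^N$ with retention above $\eta$. We derive a contradiction.

Choose $\delta>0$ so that the balls $B_i=\mathbb B(\theta^i,\delta)$ are disjoint and lie in $\mathbb B(z,r)$. Let $\Lambda_*$ be a power of two with $r_0\Lambda_*\ge\max(R_a,4R)$. Fix $n\ge\Lambda_*^2$ so large that (1) holds for all $m\ge n$ and

$$\liminf_{T\to\infty}\mathbb P\big(\widehat\theta_T\in B_i\mid\widehat\theta_0=\theta^i\big)>\eta\qquad(i=1,\dots,N).\tag{14}$$

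*Step 1: Epochs.* Let $\Lambda_t$ be the largest power of two not exceeding $\max\{\lambda(n_t),\Lambda_*\}$. This sequence is nondecreasing, and
$$\Lambda_*\le\Lambda_t\le\sqrt{n_t},\qquad\lambda(n_t)/2\le\Lambda_t\le\lambda(n_t)+\Lambda_*.$$

On the time interval $\mathcal T_\Lambda=\{t:\Lambda_t=\Lambda\}$, use the coordinates $x=\Lambda(\theta-z)$. By (1), Assumption 1 and data processing, the transition from time $t$ to $t+1$ is $(K,s_t)$-regular on $\mathbb B(0,2r_0\Lambda)$, with $s_t=\Lambda^2/n_t\le1$.

Cut $\mathcal T_\Lambda$ into consecutive windows, ending each as soon as its sum of $s_t$ reaches 1. Group the windows into *epochs* of $\lceil r\Lambda\rceil+1$ windows each. On every epoch, and on any remainder of $\mathcal T_\Lambda$,
$$\sum_t1/n_t\le2(r\Lambda+2)/\Lambda^2\le6.$$
So $\mathcal T_\Lambda$ contains at least $\frac16\sum_{t\in\mathcal T_\Lambda}n_t^{-1}-1$ complete epochs.

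Number all complete epochs chronologically. Let epoch $k$ begin at time $t_k$, and let its last window begin at time $u_k$. With $\Lambda$ the scale of that epoch, give it the weight $\pi_k=q^{\lceil r\Lambda\rceil}\ge qe^{-\varepsilon\Lambda}$. Then

$$\sum_k\pi_k\ge\frac q6\sum_t\frac{e^{-\varepsilon\Lambda_t}}{n_t}-q\sum_{j\ge0}e^{-\varepsilon2^j}=\infty.\tag{15}$$

*Step 2: Reaching a common ball.* Suppose that a window starts at a rescaled point $x$ with $\|x\|\le\max(r\Lambda,R)$. Then $\mathbb B(x,3R)\subset\mathbb B(0,2r_0\Lambda)$. Apply Lemma A3 with the target obtained by moving $x$ a distance $\min(2R,\|x\|)$ toward the origin. With probability at least $q$, the window ends at norm at most $\max(\|x\|-R,R)$. Since $R\ge1$, iterating over $\lceil r\Lambda\rceil$ windows gives

$$\mathbb P\big(\widehat\theta_{u_k}\in\mathbb B(z,R/\Lambda)\mid\widehat\theta_{t_k}=\theta\big)\ge\pi_k\qquad\text{for all }\theta\in\mathbb B(z,r).\tag{16}$$

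*Step 3: A terminal time.* Draw $I$ uniformly from $\{1,\dots,N\}$, and start the chain at $\theta^I$. Put $E_k=\{\widehat\theta_{t_k}\in B_I\}$. By (14), $\mathbb P(E_k)\ge\eta$ for all large $k$.

By (15), we can split these large indices into successive finite blocks $\mathcal K_1,\mathcal K_2,\dots$ with $\Pi_l=\sum_{k\in\mathcal K_l}\pi_k>a^{-3}$. The variables
$$Y_l=\Pi_l^{-1}\sum_{k\in\mathcal K_l}\pi_k\mathbf 1_{E_k}$$
take values in $[0,1]$ and have mean at least $\eta$.

Some $l<l'$ satisfy $\mathbb E[Y_lY_{l'}]\ge\eta^2/2=4a$. Otherwise we would have
$$j^2\eta^2\le\mathbb E(Y_1+\dots+Y_j)^2\le j+j^2\eta^2/2$$
for every $j$, which is false for large $j$. Since $Y_{l'}$ is a convex combination of indicators, there is a time $T=t_{k'}$ with $k'\in\mathcal K_{l'}$ such that

$$\mathbb E\big[Y_l\,\mathbf 1\{\widehat\theta_T\in B_I\}\big]\ge4a.\tag{17}$$

All epochs in $\mathcal K_l$ end by time $T$.

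*Step 4: A bounded martingale with too much variation.* For $t\le T$, define through the transition kernels
$$h_t^i(\theta)=\mathbb P(\widehat\theta_T\in B_i\mid\widehat\theta_t=\theta),\qquad Z_t=h_t^I(\widehat\theta_t).$$
The process $Z$ is a $[0,1]$-valued martingale for the filtration generated by $I$ and the chain. Inequality (17) becomes

$$\sum_{k\in\mathcal K_l}\pi_k\,\mathbb E[\mathbf 1_{E_k}Z_{t_k}]\ge4a\,\Pi_l.\tag{18}$$

For $k\in\mathcal K_l$, let $\mathcal I_k$ be the set of $i$ such that $h^i_{u_k}>a$ somewhere on $\mathbb B(z,R/\Lambda)$. The balls $B_i$ are disjoint, so $\sum_ih_t^i\le1$. Lemma A4, applied to the last window of epoch $k$, shows that $\mathcal I_k$ has at most $N_a\le aN$ elements.

Put $E_k'=E_k\cap\{Z_{t_k}\ge2a\}\cap\{I\notin\mathcal I_k\}$. Then $\mathbb E[\mathbf 1_{E_k}Z_{t_k}]\le\mathbb P(E_k')+2a+a$, and (18) gives
$$\sum_{k\in\mathcal K_l}\pi_k\,\mathbb P(E_k')\ge a\,\Pi_l.$$

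The event $E_k'$ is determined at time $t_k$. On it, (16) shows that $Z_{u_k}\le a$ with conditional probability at least $\pi_k$. Martingale increments over the disjoint intervals $[t_k,u_k]$ are orthogonal, so
$$1\ge\sum_{k\in\mathcal K_l}\mathbb E(Z_{u_k}-Z_{t_k})^2\ge a^2\sum_{k\in\mathcal K_l}\pi_k\,\mathbb P(E_k')\ge a^3\,\Pi_l>1.$$
This is a contradiction.

Thus $\{\mathrm{Ret}>\eta\}$ is finite in a neighbourhood of each $z\in\Theta^\circ$. Taking $\eta=1/2,1/3,\dots$ shows that $\mathrm{Ret}=0$ on $\Theta^\circ$ outside a countable set, which is the final assertion. ∎

## A.4 Proof of Corollaries

The terms of the series in (S) are nonincreasing in $t$. If the series converges for a given $\varepsilon$ and $n$, then $t$ times its $t$-th term is bounded. Hence

$$\log t\le C+\log c_t+\varepsilon\lambda(nc_t).\tag{19}$$

**Proof of Corollary 1.** The middle column is Theorem 1. By Theorem 2, it remains to evaluate (S) in each row.

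* For $\lambda\equiv1$, (S) says that $\sum_t1/c_t<\infty$.
* For $\lambda(m)=1+\frac12\log m$, the series is a constant multiple of $\sum_tc_t^{-1-\varepsilon/2}$. It converges for every $\varepsilon>0$ if $\liminf_t\log c_t/\log t\ge1$. The converse follows from (19) by letting $\varepsilon\downarrow0$.
* For $\lambda(m)=m^{1-\rho}$, (19) gives $\log t=O(c_t^{1-\rho})$. Conversely, if $c_t^{1-\rho}\ge c\log t$ for all large $t$, the series converges as soon as $\varepsilon c\,n^{1-\rho}>1$. ∎

**Proof of Corollary 2.** Given a sequence with $1\le\varphi(k)\le\sqrt k$ and $\varphi(k)=o(\sqrt k)$, define
$$\lambda_\varphi(m)=\sup_{k\ge1}\varphi(k)\min(1,m/k).$$
Then $\lambda_\varphi$ is nondecreasing, $\lambda_\varphi(m)/m$ is nonincreasing, and $\lambda_\varphi\ge\varphi$. Since $\sqrt k\min(1,m/k)\le\sqrt m$, we also have $\lambda_\varphi(m)\le\sqrt m$ and $\lambda_\varphi(m)=o(\sqrt m)$. So $\lambda_\varphi(m)/m$ is a bias budget of order $o(m^{-1/2})$.

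*Necessity.* Fix a closed ball in $\Theta^\circ$. By asymptotic unbiasedness, there is a sequence $\varphi$ as above such that the bias on this ball is at most $\varphi(m)/m$ for large $m$. By part 2 of Theorem 2, in the local form of Remark 2, (S) must hold for $\lambda_\varphi$. Then (19) forces $c_t\to\infty$ and $\log t=o(\sqrt{c_t})$.

*Sufficiency.* Suppose that $c_t/(\log t)^2\to\infty$, and let $\nu(k)=\max\{t:c_t\le k\}$. Then $\log(3+\nu(k))=o(\sqrt k)$, so we may take
$$\varphi(k)=\min\Big\{\sqrt k,\ k^{1/4}\sqrt{\log(3+\nu(k))}\Big\}.$$
Since $\nu(c_t)\ge t$, we have $\lambda_\varphi(c_t)/\log t\to\infty$, and (S) holds. By Theorem 2, the estimator (2) with this budget strongly avoids collapse. It differs from the pilot by at most $2\sqrt p\,\lambda_\varphi(m)/m=o(m^{-1/2})$, and so it is asymptotically unbiased. ∎
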